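# Symmetric and Anti-Symmetric Pairwise Kernels Halve the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the effective dimension of a pairwise kernel is removed by symmetrizing or anti-symmetrizing it. For radial and dot-product kernels, and for every symmetric input distribution, we show that exactly one half is removed, up to the contribution of nearly degenerate pairs and a lower-order term that is uniform in the distribution. The same holds for finite orthogonal groups $G$, with the remaining fraction $1/|G|$. We also prove halving for Kronecker kernels with an arbitrary base kernel, and we give the sharp comparison for distributions that are not symmetric.

## 1 Introduction

A relation between two objects of the same kind often behaves in a known way when the objects are exchanged: an interaction strength keeps its value, while a preference changes sign. Kernel methods use this knowledge by replacing a pairwise kernel $K$ with its symmetric form $K^S$ or its anti-symmetric form $K^A$ (Ben-Hur and Noble, 2005). The main theorem of Pahikkala et al. (2015, Theorem 4.3) concerns the effective dimension $D$, which governs the variance of kernel ridge regression. It states that

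$$D(K^S,\mu,\lambda)\le D(K,\mu,\lambda),\qquad D(K^A,\mu,\lambda)\le D(K,\mu,\lambda).\tag{1}$$

It does not say how large the reduction is.

Later work has quantified the reduction when the eigenfunctions are known. Bietti et al. (2021) obtained the asymptotic factor $1/|G|$ for permutation groups and dot-product kernels under the uniform measure on a sphere, and Brown et al. (2024) carried that analysis over to information gain. Tahmasebi and Jegelka (2023) treated closed manifolds and kernels that are diagonal in the Laplace–Beltrami basis, including groups of positive dimension, which we do not consider. Mei et al. (2021) studied growing dimension, and Elesedy (2021) proved a strict generalization benefit of averaging. For Kronecker kernels, the spectrum is explicit under a product measure, and Fuentes (2026) bounds the effect of deleting self-pairs from a finite domain.

These counts of eigenfunctions are tied to one measure. Comparison with a bounded density loses constant factors, which is enough to hide a factor of two, and it says nothing about singular or empirical measures. Our argument does not use the eigenfunctions. The contributions are as follows:

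- For every invariant kernel and measure, we bound the deviation from the factor $1/|G|$ in terms of a single trace (see Theorem 3.4).
- For dot-product and radial kernels, we bound that trace uniformly over all distributions and all $\lambda$. This gives the exact factor $1/2$ for pairs, and $1/|G|$ in general (see Theorem 4.1 and Corollary 4.2).
- We obtain the factor $1/2$ for every Kronecker kernel when the two objects have a positive continuous joint density with respect to a product measure (see Theorem 4.4).
- We show that (1), although stated for general $\mu$, holds for all kernels only when $\mu$ is symmetric, and we find its sharp replacement (see Theorem 4.5).

## 2 Preliminaries

Let $\mathcal X$ be a compact metric space with a finite Borel measure $\mu$. Let $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a continuous kernel, where $\Phi$ maps into a separable real Hilbert space $\mathcal F$. We write $\mathcal H(K)$ for its reproducing kernel Hilbert space, $T=T_K$ for its integral operator on $L^2(\mu)$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The operator $\psi\psi^*$ maps $f$ to $\langle\psi,f\rangle\psi$.

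**Definition 2.1 (Effective dimension and leverage).** For $\lambda>0$, put

$$C=\int\Phi(x)\Phi(x)^*d\mu(x),\qquad Z_\lambda=C(C+\lambda)^{-1},\qquad R_\lambda(x,y)=\langle\Phi(x),(C+\lambda)^{-1}\Phi(y)\rangle .$$

The effective dimension, and the leverage of a Borel set $W$, are

$$D(K,\mu,\lambda)=\operatorname{tr}Z_\lambda=\operatorname{tr}T(T+\lambda)^{-1},\qquad \Lambda(W)=\int_W R_\lambda(x,x)\,d\mu(x).$$

Neither $R_\lambda$ nor $D$ depends on the choice of $\Phi$, and $\Lambda(\mathcal X)=D(K,\mu,\lambda)$. When $\mu$ and $\lambda$ are fixed we write $D(K)$, or simply $D$.

The variational formulas below are standard for ridge leverage scores (see e.g. Avron et al., 2017; Pauwels et al., 2018). Parts (a) and (b) also hold for bounded Borel feature maps.

**Lemma 2.2.**

(a) $\displaystyle R_\lambda(x,x)=\max_{\psi\in\mathcal F}\{2\langle\psi,\Phi(x)\rangle-\langle\psi,(C+\lambda)\psi\rangle\}=\sup_{0\ne f\in\mathcal H(K)}\frac{f(x)^2}{\|f\|_\mu^2+\lambda\|f\|_K^2}$.

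(b) $\displaystyle D=\min_Y\Big\{\|Y\|_{HS}^2+\lambda^{-1}\int\|\Phi(x)-Y\Phi(x)\|^2d\mu(x)\Big\}$, and the minimum is attained at $Y=Z_\lambda$.

(c) $\iint R_\lambda^2\,d\mu\,d\mu=\operatorname{tr}Z_\lambda^2$, and $Z_\lambda=\int_0^1Z_{s\lambda}^2\,ds$ in trace norm. For $x,x'\in\operatorname{supp}\mu$,
$$R_\lambda(x,x')=\int_0^1\!\!\int R_{s\lambda}(x,y)R_{s\lambda}(x',y)\,d\mu(y)\,ds .$$

(d) The map $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ is increasing and concave on positive trace class operators.

*Proof.* Parts (a) and (b) follow by completing the square. Part (c) follows from $\int_0^1c\,(c+s\lambda)^{-2}ds=(c+\lambda)^{-1}$ for $c>0$, since $\Phi(x)\perp\ker C$ on the support of $\mu$. Part (d) holds because $c\mapsto c/(c+\lambda)$ is operator monotone and operator concave. ∎

We will also use one result on polynomials. Put $\kappa_n(x)=\sup\{|P(x)|^2:\deg P\le n,\ \|P\|_\mu\le1\}$.

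**Theorem 2.3 (Berman et al., 2011, Theorem B).** Let $\mathcal X\subset\mathbb R^m$ be compact with nonempty interior, and suppose that $\sup_{\mathcal X}\kappa_n=e^{o(n)}$. Then $\binom{n+m}{m}^{-1}\kappa_n\,\mu$ converges weakly to the equilibrium measure $\mu_{\rm eq}$ of $\mathcal X$.

The measure $\mu_{\rm eq}$ gives no mass to pluripolar sets, and in particular none to hyperplanes.

## 3 Pairwise Kernels

For pairwise data, $\mathcal X=\mathcal P^2$, and we write $\iota(v,v')=(v',v)$. It takes no extra work to treat a finite group in place of $\{e,\iota\}$.

**Definition 3.1 (Symmetrized kernels).** Let a finite group $G$ act on $\mathcal X$ by homeomorphisms, and let $\chi:G\to\{\pm1\}$ be a homomorphism. We denote by $K^\chi$ the kernel with feature map $|G|^{-1}\sum_g\chi(g)\Phi(gx)$. For $G=\{e,\iota\}$, the two choices of $\chi$ give $K^S$ and $K^A$. We call $K$ invariant if $K(gx,gy)=K(x,y)$ for all $g$. We call $\mu$ invariant, or symmetric in the pairwise case, if every $g$ preserves it.

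**Definition 3.2 (Dot-product and radial kernels).** Let $\mathcal X\subset\mathbb R^m$ with $m\ge2$. Put $\hat x=x/|x|$, and let $\hat0$ be any unit vector. A dot-product kernel is a continuous kernel of the form

$$K(x,y)=\sum_{n\ge0}\varphi_n(|x|)\varphi_n(|y|)(\hat x\cdot\hat y)^n,\qquad \varphi_n(0)=0\ \text{ for } n\ge1 .$$

A radial kernel has the form

$$K(x,y)=\int_{[0,\infty)}e^{-t|x-y|^2/2}\,d\sigma(t),$$

where $\sigma$ is a finite measure that is not concentrated at $0$.

The first class contains every power series in $x\cdot y$ with nonnegative coefficients, as well as the Gaussian kernels. By Schoenberg (1938), the second class consists of all nonconstant continuous functions of $|x-y|$ that are positive definite in every dimension. It contains the Gaussian, Laplace, Matérn and inverse multiquadric kernels. Both classes are invariant under the orthogonal group $O(m)$, which contains $\iota$ when $\mathcal P\subset\mathbb R^d$ and $m=2d$.

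### 3.1 Spectral Analysis of Pairwise Kernels

**Lemma 3.3.** If $K$ and $\mu$ are invariant, then $|R_\lambda(gx,x)|\le R_\lambda(x,x)$ and

$$D(K^\chi)=\frac1{|G|}\sum_{g\in G}\chi(g)\int R_\lambda(gx,x)\,d\mu(x).\tag{2}$$

*Proof.* Take the canonical feature map. The rule $O_g\Phi(x)=\Phi(gx)$ defines an orthogonal representation that commutes with $C$. Hence $R_\lambda(gx,gx)=R_\lambda(x,x)$, and the Cauchy–Schwarz inequality gives the first claim.

The operator $O^\chi=|G|^{-1}\sum_g\chi(g)O_g$ is an orthogonal projection, and $O^\chi\Phi$ is a feature map of $K^\chi$. Thus $D(K^\chi)=\operatorname{tr}(O^\chi Z_\lambda)$. Finally, $\operatorname{tr}(O_gZ_\lambda)=\int R_\lambda(gx,x)\,d\mu(x)$. ∎

The identity element contributes $D/|G|$ to (2). To control the other terms, we show that $R_\lambda$ is concentrated near the diagonal whenever multiplication by a normalized linear kernel adds little effective dimension.

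Let $u$ be a Borel map from $\mathcal X$ to the unit sphere of $\mathbb R^\ell$, and put

$$L(x,y)=u(x)\cdot u(y),\qquad\theta(x,y)=\sqrt{1-L(x,y)^2}.$$

Let $\Pi$ be an orthogonal projection of $\mathcal F\otimes\mathbb R^\ell$ that fixes every vector $\Phi(x)\otimes u(x)$. Write its partial trace over $\mathbb R^\ell$ as $I+B$, so that $\operatorname{tr}((A\otimes I)\Pi)=\operatorname{tr}A+\operatorname{tr}(AB)$ for trace class $A$.

**Theorem 3.4.** For every $K$, $\mu$ and $\lambda$,

$$\iint\theta(x,y)^2R_\lambda(x,y)^2\,d\mu\,d\mu\ \le\ D(KL)-D(K)\ \le\ \operatorname{tr}(Z_\lambda^2B).\tag{3}$$

If $K$ and $\mu$ are invariant, then for every $\delta>0$,

$$\Big|D(K^\chi)-\frac{D}{|G|}\Big|\le\Big(1-\frac1{|G|}\Big)\Big(\Lambda(W_\delta)+\frac2\delta\sqrt{D\operatorname{tr}(Z_\lambda B)}\Big),\tag{4}$$

where $W_\delta=\{x:\theta(x,gx)<\delta\text{ for some }g\ne e\}$.

The proof is in Section 5.1. The first inequality in (3) is a regularized analogue of the classical off-diagonal estimate for Christoffel–Darboux kernels (see Simon, 2008). The second plays the role of Macaulay's (1927) bound on the growth of Hilbert functions. We will take $\Pi$ to be the projection onto symmetric tensors, whose partial trace is familiar from optimal quantum cloning (Werner, 1998).

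## 4 Error Bounds

In the standard error bounds for kernel ridge regression, the variance is controlled by the effective dimension divided by the sample size (Hsu et al., 2014). For an invariant pairwise kernel and a symmetric measure, imposing the symmetry that the regression function actually has leaves the regularization bias unchanged (Pahikkala et al., 2015, Theorem 4.9). The pairwise reductions in Sections 4.1 and 4.2 therefore cost no additional regularization bias.

### 4.1 Effective Dimension

In this subsection, $G$ is a finite subgroup of $O(m)$ that preserves $\mathcal X\subset\mathbb R^m$.

**Theorem 4.1.** The following bounds hold for every invariant measure $\mu$ and all $\lambda,\delta>0$.

(a) Let $K$ be a dot-product kernel, and define $W_\delta$ using $u(x)=\hat x$. Then

$$\Big|D(K^\chi)-\frac D{|G|}\Big|\le\Big(1-\frac1{|G|}\Big)\Big(\Lambda(W_\delta)+\frac{2\sqrt m}{\delta}\,D^{1-\frac1{2m}}\Big).$$

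(b) Let $K$ be a radial kernel, with coordinates scaled so that $\mathcal X$ lies in the unit ball. Put $V_\delta=\{x\in\mathcal X:|x-gx|<\delta\text{ for some }g\ne e\}$. Then

$$\Big|D(K^\chi)-\frac D{|G|}\Big|\le\Big(1-\frac1{|G|}\Big)\Big(\Lambda(V_\delta)+\frac{\omega(D)}\delta\Big).$$

Here the function $\omega$ depends only on $\sigma$ and $m$, and $\omega(D)=o(D)$ as $D\to\infty$. If $K(x,y)=O(|x-y|^{-a})$ at infinity for some $a>0$, then $\omega(D)=O\big(D^{1-\frac1{2m}}(\log D)^{\frac1{2m}}\big)$.

The proof is in Section 5.2.

As an example, suppose that the objects are unit vectors in $\mathbb R^d$, and that $\sin\angle(v,v')\ge\delta$ for every pair in the support of a symmetric measure $\mu$. Then (1) improves to

$$\Big|D(K^S)-\frac D2\Big|=\Big|D(K^A)-\frac D2\Big|\le\frac{\sqrt{2d}}\delta\,D^{1-\frac1{4d}}$$

for every dot-product kernel and every $\lambda$. In particular, $\mu$ may be the empirical measure of a symmetrized training set.

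**Corollary 4.2.** Let $\mu$ be invariant. Then

$$\lim_{\lambda\to0}\frac{D(K^\chi,\mu,\lambda)}{D(K,\mu,\lambda)}=\frac1{|G|}$$

in each of the following cases.

1. $K$ is radial, and $\operatorname{supp}\mu$ is infinite and contains no point fixed by any $g\ne e$.
2. $K$ is radial, $\mathcal X$ is a convex body, and $\mu$ has a measurable density between two positive constants.
3. $K$ is a dot-product kernel, $T$ has infinite rank, and $gx\ne\pm x$ for all $x\in\operatorname{supp}\mu$ and $g\ne e$.
4. $K$ is a dot-product kernel, $T$ has infinite rank, $-I\notin G$, and $\mu$ has a density between two positive constants with respect to the uniform measure on the unit sphere.

The proof is in Section 5.3. For pairs, case 1 covers every symmetric distribution, however singular, whose support is infinite and contains no self-pair. Case 2 allows the support to meet the diagonal.

**Remark 4.3.** The leverage term cannot be dropped. If $\mu$ is carried by self-pairs, then $D(K^A)=0$ and $D(K^S)=D$. Some restriction on the kernel is also necessary, because $K=K^S$ gives equality in the first part of (1). We do not claim that the exponent $1-\frac1{2m}$ is optimal.

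### 4.2 Kronecker Kernels

A Kronecker kernel has the form $K((v,v'),(\bar v,\bar v'))=k(v,\bar v)k(v',\bar v')$. For these kernels, a condition on the dependence between the two objects can replace all geometric assumptions.

**Theorem 4.4.** Let $\mathcal P$ be a compact metric space, and let $p$ be a positive, continuous and symmetric function on $\mathcal P^2$. For every $\varepsilon>0$ there is a constant $c(p,\varepsilon)$ with the following property. For every continuous kernel $k$ and finite measure $\nu$ on $\mathcal P$, and every $\lambda>0$, the Kronecker kernel and the measure $\mu=p\cdot(\nu\otimes\nu)$ satisfy

$$\Big|D(K^S)-\frac D2\Big|=\Big|D(K^A)-\frac D2\Big|\le\varepsilon D+c(p,\varepsilon).$$

In particular, $D(K^S)/D$ and $D(K^A)/D$ tend to $1/2$ as $\lambda\to0$ whenever $T$ has infinite rank.

The proof is in Section 5.4.

### 4.3 Non-Symmetric Measures

Pahikkala et al. (2015) derive (1) by compressing $T$ with a projection. That projection is orthogonal only when $\mu$ is symmetric, and the restriction turns out to be essential. In linear ridge regression, Lawrence et al. (2025) have also found that symmetrization can be harmful under a non-invariant distribution.

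Let $\bar\mu$ be the average of $\mu$ and its image under $\iota$. Put $r=d\mu/d\bar\mu$, so that $r\circ\iota=2-r$, and let

$$\beta=\operatorname*{ess\,inf}_{\bar\mu}\ r(2-r)\in[0,1].$$

Then $\beta=1$ exactly when $\mu$ is symmetric.

**Theorem 4.5.** Let $\mu$ be any probability measure on $\mathcal P^2$, and let $\lambda>0$.

(a) For $0<c\le1$, the inequality $D(K^S,\mu,\lambda)\le D(K,\mu,c\lambda)$ holds for all continuous kernels if and only if $c\le\beta$. The same is true for $K^A$.

(b) We have $D(K^S,\mu,\lambda)=D(K^S,\bar\mu,\lambda)$, and likewise for $K^A$. If $K$ is invariant, then
$$D(K,\mu,\lambda)\le D(K,\bar\mu,\lambda)\le2D(K,\mu,2\lambda).$$

The proof is in Section 5.5. By part (b), whenever our halving results apply to $\bar\mu$, both $D(K^S,\mu,\lambda)$ and $D(K^A,\mu,\lambda)$ are asymptotic to $\frac12D(K,\bar\mu,\lambda)$. This quantity is at most $D(K,\mu,2\lambda)$.

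## 5 Proofs

### 5.1 Proof of Theorem 3.4

The kernel $KL$ has the feature map $\Phi'(x)=\Phi(x)\otimes u(x)$. Let $R'_\lambda$ be the corresponding function from Definition 2.1.

Fix $x$ and put $\psi=(C+\lambda)^{-1}\Phi(x)$. Then

$$R_\lambda(x,x)=\int R_\lambda(x,y)^2d\mu(y)+\lambda\|\psi\|^2 .$$

Using $\psi\otimes u(x)$ as a test vector in Lemma 2.2(a), we get

$$\begin{aligned}R'_\lambda(x,x)&\ge2R_\lambda(x,x)-\int L(x,y)^2R_\lambda(x,y)^2d\mu(y)-\lambda\|\psi\|^2\\&=R_\lambda(x,x)+\int\theta(x,y)^2R_\lambda(x,y)^2d\mu(y).\end{aligned}$$

Integration in $x$ gives the first inequality of (3).

For the second, apply Lemma 2.2(b) to $\Phi'$ with $Y=\Pi(Z_\lambda\otimes I)$. We have $\|Y\|_{HS}^2=\operatorname{tr}Z_\lambda^2+\operatorname{tr}(Z_\lambda^2B)$ and

$$\|\Phi'(x)-Y\Phi'(x)\|=\big\|\Pi\big((\Phi(x)-Z_\lambda\Phi(x))\otimes u(x)\big)\big\|\le\|\Phi(x)-Z_\lambda\Phi(x)\|.$$

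Since $Z_\lambda$ is the minimizer for $\Phi$, it follows that $D(KL)\le D(K)+\operatorname{tr}(Z_\lambda^2B)$.

We turn to (4). Put $\eta=\operatorname{tr}(Z_\lambda B)$. Apply (3) with $s\lambda$ in place of $\lambda$ and integrate over $s$. Lemma 2.2(c) gives

$$\int_0^1\!\!\iint\theta^2R_{s\lambda}^2\,d\mu\,d\mu\,ds\le\eta,\qquad\int_0^1\!\!\iint R_{s\lambda}^2\,d\mu\,d\mu\,ds=D.\tag{5}$$

The function $\theta$ satisfies the triangle inequality, because $\sqrt2\,\theta(x,y)=\|u(x)u(x)^*-u(y)u(y)^*\|_{HS}$. By Lemma 2.2(c), for $x\in\operatorname{supp}\mu$,

$$\theta(x,gx)|R_\lambda(gx,x)|\le\int_0^1\!\!\int\big(\theta(x,y)+\theta(gx,y)\big)|R_{s\lambda}(x,y)|\,|R_{s\lambda}(gx,y)|\,d\mu(y)\,ds .$$

Integrate in $x$, and use the Cauchy–Schwarz inequality, the invariance of $\mu$, and (5). The result is

$$\int\theta(x,gx)|R_\lambda(gx,x)|\,d\mu(x)\le2\sqrt{D\eta}.$$

Let $g\ne e$. Outside $W_\delta$ we have $\theta(x,gx)\ge\delta$, and on $W_\delta$ we use $|R_\lambda(gx,x)|\le R_\lambda(x,x)$. Hence

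$$\int|R_\lambda(gx,x)|\,d\mu(x)\le\Lambda(W_\delta)+\frac2\delta\sqrt{D\eta}.$$

Substitution into (2) proves (4). ∎

### 5.2 Proof of Theorem 4.1

In both parts we use a feature map of the form

$$\Phi(x)=\bigoplus_{n\ge0}a_n(x)\otimes u(x)^{\otimes n}\ \in\ \bigoplus_{n\ge0}\mathcal E\otimes\operatorname{Sym}^n(\mathbb R^\ell),$$

where $\mathcal E$ is a Hilbert space. Let $N$ act as multiplication by $n$ on the $n$th summand. Let $\Pi$ project each $\mathcal E\otimes\operatorname{Sym}^n\otimes\mathbb R^\ell$ onto $\mathcal E\otimes\operatorname{Sym}^{n+1}$. Then $\Pi$ fixes $\Phi(x)\otimes u(x)$.

On $\operatorname{Sym}^n\otimes\mathbb R^\ell$, the symmetrizer is the average of the identity and the $n$ transpositions that involve the last factor. Their partial traces are $\ell I$ and $I$, respectively. Hence $I+B=(N+\ell)/(N+1)$, and

$$\eta=\operatorname{tr}(Z_\lambda B)=(\ell-1)\int_0^1\operatorname{tr}(Z_\lambda q^N)\,dq .\tag{6}$$

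We will also use the elementary bound

$$\int_0^1\min\{D,\,A(1-q)^{-m}\}\,dq\le\frac m{m-1}A^{1/m}D^{1-1/m}.\tag{7}$$

**Part (a).** Take $\ell=m$, $\mathcal E=\mathbb R$ and $a_n(x)=\varphi_n(|x|)$. Then $\operatorname{tr}q^N=(1-q)^{-m}$. Since $0\le Z_\lambda\le I$, we have $\operatorname{tr}(Z_\lambda q^N)\le\min\{D,(1-q)^{-m}\}$. Now (6) and (7) give $\eta\le mD^{1-1/m}$, and (4) proves the claim.

**Part (b).** Take $\ell=m+1$, $\tilde x=(x,1)$, $u(x)=\tilde x/|\tilde x|$, $\mathcal E=L^2(\sigma)$ and

$$a_n(x)(t)=e^{-t|\tilde x|^2/2}\,t^{n/2}|\tilde x|^n/\sqrt{n!}.$$

This is a feature map of $K$. On the unit ball,

$$\theta(x,y)^2=\frac{|x-y|^2+|x|^2|y|^2-(x\cdot y)^2}{(1+|x|^2)(1+|y|^2)}\ge\frac{|x-y|^2}4,$$

so $W_{\delta/2}\subset V_\delta$. It remains to bound $\eta$. The operator $q^N$ need not have finite trace now, so we separate the scales $t$.

For a kernel $M$, put $\tau(M)=\operatorname{tr}((T+\lambda)^{-1}T_M)$. This functional is positive and linear, it commutes with positive mixtures by Tonelli's theorem, and $\tau(K)=D$. If $E\psi=\langle\psi,\Phi(\cdot)\rangle$, then $Z_\lambda=E^*(T+\lambda)^{-1}E$. Therefore

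$$\operatorname{tr}(Z_\lambda q^N)=\int e^{-t(1-q)}\tau(\Gamma_{t,q})\,d\sigma(t),\tag{8}$$

where

$$\Gamma_{t,q}(x,y)=\sum_{\alpha\in\mathbb N^m}q^{|\alpha|}\psi_{t,\alpha}(x)\psi_{t,\alpha}(y),\qquad\psi_{t,\alpha}(x)=e^{-t|x|^2/2}\,t^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}.$$

Note that $\Gamma_{t,1}(x,y)=e^{-t|x-y|^2/2}$. Thus $\tau(\Gamma_{t,q})\le\tau(\Gamma_{t,1})$ and $\int\tau(\Gamma_{t,1})\,d\sigma=D$.

We now work in complex $L^2(\mu)$. Let $e_\xi(x)=e^{ix\cdot\xi}$, let $\gamma_t$ be the density of $\mathcal N(0,tI_m)$, and put $w=\int_{t>0}\gamma_t\,d\sigma(t)$. The function $w$ is positive and radially decreasing, and

$$T=\sigma(\{0\})\,e_0e_0^*+\int e_\xi e_\xi^*\,w(\xi)\,d\xi .\tag{9}$$

Fix $t_0\in(0,1/m]$ with $\sigma([t_0,\infty))>0$, and let $0<\varepsilon\le t_0$. We split (8) into four ranges.

*The point $t=0$.* Since $\sigma(\{0\})e_0e_0^*\le T$, its contribution is at most $1$.

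*The range $t>1/\varepsilon$.* Its contribution is at most $e^{-(1-q)/\varepsilon}D$, whose integral over $q$ is at most $\varepsilon D$.

*The range $0<t\le\varepsilon$.* We claim that $\tau(\Gamma_{t,1})\le c_1D$ for $0<t\le t_0$, with $c_1$ depending only on $\sigma$ and $m$. Put $j(\xi)=\langle e_\xi,(T+\lambda)^{-1}e_\xi\rangle$. Then $\tau(\Gamma_{t,1})=\int j\gamma_t$ and $\int jw\le D$.

For $|\xi|\ge1$, the value $\gamma_t(\xi)$ increases with $t$ on $(0,1/m]$. Also $w\ge c_2\gamma_{t_0}$, where $c_2=\int_{t\ge t_0}(t_0/t)^{m/2}d\sigma>0$. Hence $\int_{|\xi|\ge1}j\gamma_t\le D/c_2$.

For $|\xi|\le1$ we adapt the averaging over translates that Borwein and Erdélyi used for exponential sums (see Erdélyi et al., 2020). Let $c_3=\inf_{|\zeta|\le3}w(\zeta)$ and $T_1=c_3\int_{|\zeta|\le1}e_\zeta e_\zeta^*\,d\zeta$. If $|\zeta|\le1$, then by (9) the conjugate of $T_1$ under multiplication by $e_{\xi-\zeta}$ is at most $T$. This multiplication is unitary, so

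$$j(\xi)\le\langle e_\zeta,(T_1+\lambda)^{-1}e_\zeta\rangle .$$

Integration over $|\zeta|\le1$ gives

$$c_3\operatorname{vol}\{|\zeta|\le1\}\,j(\xi)\le\operatorname{tr}T_1(T_1+\lambda)^{-1}\le D.$$

This proves the claim, so the range contributes at most $c_1\sigma((0,\varepsilon])D$.

*The range $\varepsilon<t\le1/\varepsilon$.* Let $h_\alpha$ be the Hermite polynomials that are orthonormal for $\gamma_1$. Then

$$\psi_{t,\alpha}=(-i)^{|\alpha|}\int e_\xi\,h_\alpha(\xi/\sqrt t)\,\gamma_t(\xi)\,d\xi .$$

If $\psi=\int e_\xi b(\xi)\,d\xi$, the Cauchy–Schwarz inequality and (9) give $\psi\psi^*\le(\int|b|^2/w)\,T$. Hence $\langle\psi,(T+\lambda)^{-1}\psi\rangle\le\int|b|^2/w$. Mehler's formula on the diagonal reads

$$\gamma_t(\xi)\sum_\alpha q^{|\alpha|}h_\alpha(\xi/\sqrt t)^2=(1-q)^{-m}\gamma_{zt}(\xi),\qquad z=\frac{1+q}{1-q}.$$

Together these give $\tau(\Gamma_{t,q})\le(1-q)^{-m}\int\gamma_{zt}\gamma_t/w$. By the definition of $w$, the range therefore contributes at most

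$$(1-q)^{-m}\int\sup_{\varepsilon\le t\le1/\varepsilon}\gamma_{zt}(\xi)\,d\xi .$$

Since $\partial_s\gamma_s\ge-\frac m{2s}\gamma_s$, the supremum is at most $\gamma_{z/\varepsilon}+\frac m2\int_{z\varepsilon}^{z/\varepsilon}\gamma_s\,\frac{ds}s$. The integral of this function is $A_\varepsilon=1+m\log(1/\varepsilon)$. So the contribution is at most $\min\{D,A_\varepsilon(1-q)^{-m}\}$.

Combining the four ranges with (6) and (7), we obtain

$$\eta\le\bar\eta(D):=m\inf_{0<\varepsilon\le t_0}\Big\{1+\big(\varepsilon+c_1\sigma((0,\varepsilon])\big)D+2A_\varepsilon^{1/m}D^{1-1/m}\Big\}.$$

Then (4), with $\delta/2$ in place of $\delta$, gives the asserted inequality with $\omega(D)=4\sqrt{D\bar\eta(D)}$. Since $\sigma((0,\varepsilon])\to0$ as $\varepsilon\to0$, we have $\omega(D)=o(D)$.

Finally, $\sigma((0,\varepsilon])\le e^{1/2}K(x,y)$ when $|x-y|=\varepsilon^{-1/2}$. If $K$ decays polynomially, we may therefore take $\varepsilon$ to be a sufficiently large power of $1/D$. This gives $\bar\eta(D)=O(D^{1-1/m}(\log D)^{1/m})$, and the stated rate follows. ∎

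### 5.3 Proof of Corollary 4.2

Radial kernels are strictly positive definite. So $T$ has infinite rank in all four cases, and $D\to\infty$ as $\lambda\to0$. By Theorem 4.1, it suffices to show that

$$\lim_{\delta\to0}\limsup_{\lambda\to0}\Lambda(V_\delta)/D=0\tag{10}$$

for radial kernels, and the same with $W_\delta$ for dot-product kernels.

In cases 1 and 3, compactness shows that the relevant set misses $\operatorname{supp}\mu$ when $\delta$ is small.

In cases 2 and 4, Lemma 2.2(a) shows that replacing the density by $1$ changes $\Lambda$ and $D$ only by bounded factors. We may therefore assume that the density is $1$. In case 4, the function $R_\lambda(x,x)$ is then constant on the sphere. Moreover, $\mu(W_\delta)\to0$, because $W_\delta$ decreases to a subset of finitely many proper subspaces. This settles case 4.

In case 2, statement (10) is unaffected by rescaling, so we assume that $\mathcal X$ contains a translate of $[0,2\pi]^m$. Take $\lambda$ so small that $D\ge1$, and put $n=\lceil(2D)^{1/m}\rceil$ and $M=\sqrt m\,n$. We write $w(s)$ for the value of $w$ at radius $s$, and $c$ for constants that depend only on $\mathcal X$. We split functions in $\mathcal H(K)$ into a finite-dimensional part and a small remainder, as Avron et al. (2019) do on an interval. Here the finite-dimensional part consists of polynomials.

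*Step 1: bounds on $w$.* For $0<h\le1$, put

$$T_h=h^mw(hM)\sum_{j\in\{0,\dots,n-1\}^m}e_{hj}e_{hj}^* .$$

By (9), $T$ dominates the average over $\zeta\in[0,h]^m$ of the conjugates of $T_h$ under multiplication by $e_\zeta$. Lemma 2.2(d) gives $D\ge\operatorname{tr}T_h(T_h+\lambda)^{-1}$. Since $T_h$ has rank $n^m\ge2D$, its least nonzero eigenvalue is at most $\lambda$.

The Gram matrix of the functions $e^{ihjx}$, $0\le j<n$, on $[0,2\pi]$ equals $2\pi I$ when $h=1$. For all $h\le1$, its least eigenvalue is at least $(h/8)^{2n}$. To see this, let $P(z)=\sum_{j<n}c_jz^j$ and $z_l=e^{ih(x+\pi l/n)}$ for $0\le l<n$. Then $|z_l-z_{l'}|\ge2h|l-l'|/n$, so Lagrange interpolation gives

$$\max_{|z|=1}|P(z)|\le\frac{(2n/h)^{n-1}}{(n-1)!}\max_l|P(z_l)|\le(2e/h)^n\max_l|P(z_l)|.$$

Squaring and integrating over $x\in[0,\pi/n]$ yields

$$\frac\pi n\sum_j|c_j|^2\le(2e/h)^{2n}\int_0^\pi|P(e^{ihx})|^2dx,$$

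which implies the eigenvalue bound. Taking $m$-fold tensor products, we conclude that

$$w(M)\le\lambda,\qquad w(hM)\le\lambda(8/h)^{3mn}\quad(0<h\le1).\tag{11}$$

Next let $T_>=\int_{|\xi|>M}e_\xi e_\xi^*w\,d\xi\le T$. By Plancherel's theorem and (11), $\|T_>\|\le(2\pi)^m\lambda$. Thus $D\ge\operatorname{tr}T_>/(c\lambda)$, and so

$$\int_{|\xi|>M}w\le c\lambda D.\tag{12}$$

*Step 2: polynomial approximation.* Every $f\in\mathcal H(K)$ is a constant plus $\int e_\xi b(\xi)\,d\xi$, with $\int|b|^2/w\le\|f\|_K^2$. Let $f_>$ be the part of this integral over $|\xi|>M$. By Plancherel's theorem, (11) and (12),

$$\|f_>\|_\mu^2\le c\lambda\|f\|_K^2,\qquad\|f_>\|_\infty^2\le c\lambda D\|f\|_K^2 .$$

For $|\xi|\le M$, replace $e_\xi$ by its Taylor polynomial of degree less than $Jn$, where $J\ge2m$ is an integer. With $r_0=\max_{\mathcal X}|x|$, the error in $e_\xi$ is at most $(er_0|\xi|/(Jn))^{Jn}$. By (11) and the Cauchy–Schwarz inequality, the squared uniform error in the integral is at most

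$$(2M)^m\,8^{3mn}\,(er_0\sqrt m/J)^{2Jn}\,\lambda\|f\|_K^2 .$$

This is at most $\lambda\|f\|_K^2$ once $J$ is large enough, depending only on $m$ and $r_0$.

Hence $f=P+f_1$, where $\deg P\le Jn$, $\|f_1\|_\mu^2\le c\lambda\|f\|_K^2$ and $\|f_1\|_\infty^2\le c\lambda D\|f\|_K^2$. It follows that

$$f(x)^2\le2\kappa_{Jn}(x)\|P\|_\mu^2+2|f_1(x)|^2\le c\,(\kappa_{Jn}(x)+D)\,(\|f\|_\mu^2+\lambda\|f\|_K^2).$$

By Lemma 2.2(a), $R_\lambda(x,x)\le c\,(\kappa_{Jn}(x)+D)$.

*Step 3: conclusion.* On a convex body, polynomials of degree at most $n$ satisfy Markov's inequality $\|\nabla P\|_\infty\le cn^2\|P\|_\infty$ (Wilhelmsen, 1974). So $|P|\ge\|P\|_\infty/2$ on a set of volume at least $n^{-2m}/c$, and $\sup\kappa_n\le cn^{2m}$. Theorem 2.3 therefore applies. Since $\binom{Jn+m}m\le cD$, we get

$$\limsup_{\lambda\to0}\Lambda(V_\delta)/D\le c\,\big(\mu_{\rm eq}(\overline{V_\delta})+\operatorname{vol}V_\delta\big).$$

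As $\delta\to0$, the sets $\overline{V_\delta}$ decrease to a subset of finitely many hyperplanes. This proves (10). ∎

### 5.4 Proof of Theorem 4.4

After rescaling $\nu$, we may assume that $\max p=1$. Put $h=1-p$ and $\vartheta=\max h<1$. Let $S$ be the integral operator of $k$ on $L^2(\nu)$, with nonzero eigenvalues $t_1\ge t_2\ge\cdots$ and orthonormal eigenfunctions $\phi_i$. If the rank is finite, pad both lists with zeros. Put

$$\rho(s)=\frac s{s+\lambda},\qquad T_0=S\otimes S,\qquad Q=\rho(T_0),\qquad D_0=\operatorname{tr}Q .$$

Let $F$ exchange the factors of $L^2(\nu)\otimes L^2(\nu)$, and regard $p$ and $h$ as multiplication operators.

With the Mercer feature map, $C=T_0^{1/2}pT_0^{1/2}$. Hence $(1-\vartheta)D_0\le D$. Moreover,

$$C+\lambda=(T_0+\lambda)^{1/2}(I-Q^{1/2}hQ^{1/2})(T_0+\lambda)^{1/2}.$$

By (2), $D(K^S)+D(K^A)=D$. Since $F$ commutes with $T_0$, formula (2) and the Neumann series also give

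$$D(K^S)-D(K^A)=\operatorname{tr}(FZ_\lambda)=\sum_{j\ge0}\operatorname{tr}\big(FpQ(hQ)^j\big).$$

The $j$th term is at most $\vartheta^jD_0$ in absolute value. Truncate the series, and use the Stone–Weierstrass theorem to approximate $p$ and $h$ uniformly by finite sums of products $a(v)b(v')$. These two steps cost an arbitrarily small multiple of $D_0$, and the choices depend only on $p$ and the accuracy.

It therefore suffices to prove the following for $0<\varepsilon<1$ and operators $A_1,\dots,A_j$, each of which is a tensor product of two contractions:

$$|\operatorname{tr}(FA_1Q\cdots A_jQ)|\le3j\varepsilon D_0+J^{j-1}\sqrt{8D_0},\qquad J=1+\log_{1+\varepsilon}(1+D_0/\varepsilon).\tag{13}$$

Indeed, the last term is at most $\varepsilon D_0$ plus a constant depending only on $j$ and $\varepsilon$.

First let $j=1$ and $A_1=a\otimes b$. Put $y_i=\min\{1,t_i^2/\lambda\}$. Then $\frac12y_iy_l\le\rho(t_it_l)\le y_i+y_l$, so $\sum_iy_i\le\sqrt{2D_0}$. The matrix with entries $|\langle\phi_l,a\phi_i\rangle\langle\phi_i,b\phi_l\rangle|$ has row and column sums at most $1$. Hence

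$$|\operatorname{tr}(F(a\otimes b)Q)|\le\sum_{i,l}\rho(t_it_l)\,|\langle\phi_l,a\phi_i\rangle\langle\phi_i,b\phi_l\rangle|\le2\sum_iy_i\le\sqrt{8D_0}.\tag{14}$$

For general $j$, partition the indices into the blocks $[(1+\varepsilon)^l,(1+\varepsilon)^{l+1})$, and let $i^*$ be the largest index in the block of $i$. We have $Q=\sum_i\phi_i\phi_i^*\otimes\rho(t_iS)$. Put

$$Q'=\sum_i\phi_i\phi_i^*\otimes\rho(t_{i^*}S)\le Q .$$

The numbers $d_i=\operatorname{tr}\rho(t_iS)$ decrease and have sum $D_0$. For each $n$, at most $\varepsilon(n+1)\le2\varepsilon n$ indices satisfy $i\le n<i^*$. Therefore

$$\operatorname{tr}(Q-Q')=\sum_i(d_i-d_{i^*})\le2\varepsilon\sum_nn(d_n-d_{n+1})=2\varepsilon D_0 .$$

Let $Q''$ consist of the terms of $Q'$ with $i^*\le D_0/\varepsilon$. Since $i\rho(t_it_1)\le D_0$ for every $i$, we have $\|Q'-Q''\|\le\varepsilon$. The operator $Q''$ is a contraction. Grouping its terms by blocks, it is also a sum of at most $J$ tensor products of contractions.

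Replace the first $j-1$ copies of $Q$ in (13) by $Q''$, one at a time. Each replacement changes the trace by at most $3\varepsilon D_0$, because the last copy of $Q$ has trace norm $D_0$. What remains is a sum of at most $J^{j-1}$ traces of the form (14). This proves (13). ∎

### 5.5 Proof of Theorem 4.5

(a) For a function $f$, put $f^\pm=\frac12(f\pm f\circ\iota)$. Then

$$\|f\|_\mu^2=\frac12\int\big(rf^2+(2-r)(f\circ\iota)^2\big)d\bar\mu,\qquad\|f^\pm\|_\mu^2=\int(f^\pm)^2d\bar\mu .$$

The Cauchy–Schwarz inequality gives $r(2-r)(a\pm b)^2\le2(ra^2+(2-r)b^2)$ for real $a,b$. Thus $\beta\|f^\pm\|_\mu^2\le\|f\|_\mu^2$.

Let $C^S$ and $C^A$ be the operators of Definition 2.1 for the feature maps $\frac12(\Phi\pm\Phi\circ\iota)$. Taking $f=\langle\psi,\Phi(\cdot)\rangle$ shows that $\beta C^S\le C$ and $\beta C^A\le C$. Lemma 2.2(d) then proves the inequality for $c\le\beta$.

Now suppose that $\beta<c\le1$. The set $W=\{r(2-r)<c\}$ is symmetric and has positive $\bar\mu$-measure. For $f=(2-r)1_W$ we have $f^+=1_W$, and

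$$\|f\|_\mu^2=\int_Wr(2-r)\,d\bar\mu<c\,\|f^+\|_\mu^2 .$$

This strict inequality survives approximation of $f$ in $L^2(\bar\mu)$ by a continuous function. The rank-one kernel $K(x,y)=f(x)f(y)$ then satisfies

$$D(K,\mu,c\lambda)=\frac{\|f\|_\mu^2}{\|f\|_\mu^2+c\lambda}<\frac{\|f^+\|_\mu^2}{\|f^+\|_\mu^2+\lambda}=D(K^S,\mu,\lambda).$$

For $K^A$, start instead from $f=\operatorname{sign}(1-r)(2-r)1_W$. Since $r\ne1$ on $W$, we have $|f^-|=1_W$, and the same argument applies.

(b) The integrands defining $C^S$ and $C^A$ are unchanged by $\iota$, which proves the first claim.

If $K$ is invariant, then $\mu$ and its image under $\iota$ give the same effective dimension. Concavity yields $D(K,\mu,\lambda)\le D(K,\bar\mu,\lambda)$. For the upper bound, indicate the measure by a superscript. The function $R^{\bar\mu}_\lambda(x,x)$ is unchanged by $\iota$, and $\bar\mu\ge\mu/2$. By Lemma 2.2(a),

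$$D(K,\bar\mu,\lambda)=\int R_\lambda^{\bar\mu}(x,x)\,d\mu\le\int R_\lambda^{\mu/2}(x,x)\,d\mu=2D(K,\mu,2\lambda).\qquad∎$$
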